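# The Optimal Projected Dimension for Distributed PCA and k-Means Clustering

Claude

*Autonomous unpublished manuscript*

## Abstract

Distributed PCA gives the nodes of a network common low-dimensional coordinates in which to solve k-means. This paper asks how few coordinates are needed to preserve the cost of every clustering up to a factor $1\pm\epsilon$. The best known bounds are $\lceil k/\epsilon\rceil$, by PCA, and $O(\log(k/\epsilon)/\epsilon^2)$, by random projection. We show that one round of distributed PCA, followed by a random projection of the part it would discard, needs only $O(k+\sqrt{k\log k}/\epsilon)$ dimensions. For $\epsilon\le 1/\sqrt{k\log k}$ we prove a matching lower bound, so the optimal dimension is $\Theta(\sqrt{k\log k}/\epsilon)$. The lower bound holds for arbitrary nonlinear embeddings, even those that only have to tell which of two clusterings is better.

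## 1 Introduction

When high-dimensional data are spread over a network, it pays to reduce their dimension before clustering them. Liang, Balcan and Kanchanapally [10] do this with one round of communication: the nodes exchange their leading principal components and merge them into a common subspace. Building on [7], they prove that $O(k/\epsilon^2)$ components suffice for k-means; see also [3]. Everything outside the subspace is discarded and accounted for by an additive constant. This raises a question. Could the nodes use fewer coordinates if they kept a summary of the discarded part, and what is the smallest number that any method can achieve?

Two better bounds have appeared since. Cohen et al. [5] showed that $\lceil k/\epsilon\rceil$ principal components preserve the cost of every clustering. Makarychev, Makarychev and Razenshteyn [11] showed the same for a random projection to $O(\log(k/\epsilon)/\epsilon^2)$ dimensions. The second bound is optimal when $\epsilon\ge k^{-0.49}$, by the lower bound of Larsen and Nelson [9]. That argument uses only about $k$ points, so it cannot prove that more than $k$ dimensions are needed. For small $\epsilon$, the best upper bound we know of is the minimum of these two.

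In this paper we show that the answer for $\epsilon\le1/\sqrt{k\log k}$ is $\Theta(\sqrt{k\log k}/\epsilon)$, and that the single round of [10] is enough to attain it. The upper bound improves on both earlier ones whenever $\epsilon\ll\sqrt{(\log k)/k}$ and $k$ is large. At $\epsilon=1/k$, for example, the dimension falls from $k^2$ to $O(k^{3/2}\sqrt{\log k})$. Together with [11], our results determine the optimal dimension for all $k$ and $\epsilon$ up to a factor $O(\log k)$.

## 2 Background and Notations

Throughout, $k\ge2$ and logarithms are natural. The letters $C,c$ denote positive absolute constants, which may change between occurrences and are not optimized. We write $\|\cdot\|$ for the Euclidean or spectral norm, and $\|\cdot\|_F$ for the Frobenius norm, with inner product $\langle\cdot,\cdot\rangle$.

**Distributed Clustering** There are $n$ nodes on a connected graph. Node $i$ holds a matrix $P_i$ whose rows are points of $\mathbf R^d$. Stacking these gives the global data $P\in\mathbf R^{N\times d}$. The nodes have shared randomness.

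A *clustering* $\pi$ is a partition of the row indices into parts $\pi_1,\dots,\pi_k$, some possibly empty. Its cost is the sum of squared distances from the rows to the means of their parts. Let $U_\pi$ be the $N\times k$ matrix whose column $a$ is the indicator vector of $\pi_a$ divided by $\sqrt{|\pi_a|}$, or zero if $\pi_a$ is empty. Then $U_\pi U_\pi^T$ is an orthogonal projection, and

$$\mathrm{cost}(P,\pi)=\|(I-U_\pi U_\pi^T)P\|_F^2=\|P\|_F^2-\sum_{a:\,\pi_a\ne\emptyset}\frac1{|\pi_a|}\Big\|\sum_{j\in\pi_a}p_j\Big\|^2, \tag{1}$$

where $p_j$ is row $j$ of $P$.

**PCA** Let $\lambda_1(S)\ge\lambda_2(S)\ge\cdots$ be the eigenvalues of a symmetric matrix $S$, and put $\mathrm{tail}(P)=\sum_{j>k}\lambda_j(P^TP)$. By the Eckart–Young theorem, this is the squared Frobenius distance from $P$ to the matrices of rank at most $k$. In particular, $\mathrm{tail}(P)\le\mathrm{cost}(P,\pi)$ for every $\pi$.

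**Proxy** The guarantee in [10] is stated for sets of centers in $\mathbf R^d$. Our projected points lie in a different space, so we compare costs on partitions, as in [5, 11]. This is all that is needed to transfer solutions.

**Definition 1 (proxy).** *A matrix $Q\in\mathbf R^{N\times D}$ is an $\epsilon$-proxy for $P$ if there is a real number $c_0$ such that every clustering $\pi$ satisfies*

$$(1-\epsilon)\,\mathrm{cost}(P,\pi)\le \mathrm{cost}(Q,\pi)+c_0\le(1+\epsilon)\,\mathrm{cost}(P,\pi).$$

*Let $D(k,\epsilon)$ be the least $D\ge1$ such that every $P$, of any size and dimension, has an $\epsilon$-proxy with $D$ columns.*

The definition places no restriction on how $Q$ is obtained from $P$. Our upper bound will have $c_0=0$.

## 3 Distributed PCA with a Sketched Residual

The method is given in Algorithm 1. Its messages and its subspace are those of [10]. Only the output changes: each node keeps the coordinates of its original points in the subspace, and appends a Gaussian sketch of their residuals.

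**Algorithm 1** Distributed PCA with a sketched residual

> **Input:** local data $P_1,\dots,P_n$; rank $t<d$; sketch width $w$; a shared $d\times w$ matrix $G$ with independent $N(0,1/w)$ entries.
>
> ▷ *Local PCA.* Each node $i$ announces the top $t$ eigenpairs of $P_i^TP_i$. They define its rank-$t$ truncation $S_i^{(t)}$.
>
> ▷ *Global PCA.* Each node forms $S^{(t)}=\sum_iS_i^{(t)}$ and the $d\times t$ matrix $E$ of its top $t$ orthonormal eigenvectors. All nodes break ties in the same way.
>
> ▷ *Sketch.* Each node $i$ computes $R_i=P_i(I-EE^T)$ and $Q_i=[\,P_iE,\ R_iG\,]$.
>
> **Output:** the matrix $Q\in\mathbf R^{N\times(t+w)}$ obtained by stacking the $Q_i$.

Maps of this form are not new. Combining PCA with a random projection of the residual was proposed for preserving distances in [4, 13]. Hutch++ [12] uses the same split to estimate a trace with $O(1/\epsilon)$ probes. The cost of one fixed clustering is a trace, but here all clusterings must be handled together, including those chosen after seeing $G$. The following theorem shows that this costs only a factor $\sqrt{k\log k}$.

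**Theorem 1.** *Let $2k\le t\le w$ and $e^{-w}\le\delta\le1/e$. With probability at least $1-\delta$, the output of Algorithm 1 satisfies, for all clusterings $\pi$,*

$$|\mathrm{cost}(Q,\pi)-\mathrm{cost}(P,\pi)|\le C\sqrt{\frac{k\log k+\log(1/\delta)}{t\,w}}\;\mathrm{tail}(P).$$

The error depends on the product $tw$, and not on $N$, $d$, $n$ or the placement of the data. Doubling the number of announced components halves the sketch width required, until the two are equal. For constant $\delta$, taking $t=2k$ gives dimension $O(k+\log k/\epsilon^2)$, and taking $t=w$ gives $O(k+\sqrt{k\log k}/\epsilon)$.

**Proof Sketch of Theorem 1** Let $R=P(I-EE^T)$. The coordinates $PE$ contribute equally to both costs, so only the sketch of $R$ causes error. The first lemma shows that $R$ has no dominant direction. It uses the eigenvalue estimate behind [7, 10].

**Lemma 1.** *If $t\ge2k$, then $\|R\|^2\le4\,\mathrm{tail}(P)/t$ and $\|R\|_F^2\le3\,\mathrm{tail}(P)$.*

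The second lemma is the main step. It shows that a random projection is especially accurate on such a matrix.

**Lemma 2.** *Let $R$ be any fixed $N\times d$ matrix, let $G$ be as in Algorithm 1, and let $e^{-w}\le\delta\le1/e$. With probability at least $1-\delta$,*

$$\max_\pi|\mathrm{cost}(RG,\pi)-\mathrm{cost}(R,\pi)|\le C\sqrt{\frac{k\log k+\log(1/\delta)}{w}}\;\|R\|_F\Big(\|R\|+\frac{\|R\|_F}{\sqrt w}\Big).$$

The error is quadratic in $U_\pi$. Decoupling and a Gaussian comparison replace it by a process that is linear in $U_\pi$. We then use the fact that each row of $U_\pi$ has just one nonzero entry, which gives $\sqrt{k\log k}$ where a general rank-$k$ projection would give $k$. Appendices A and B contain the full proofs.

## 4 Distributed Clustering

This section shows that the output of Algorithm 1 can replace the data in any k-means computation, including one with constraints on the clusters.

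**Theorem 2.** *Let $\epsilon\in(0,1/4)$ and $\delta\in(0,1/e]$. Run Algorithm 1 with*

$$t=w=\Big\lceil C\Big(k+\log\frac1\delta+\frac{\sqrt{k\log k+\log(1/\delta)}}{\epsilon}\Big)\Big\rceil .$$

*With probability at least $1-\delta$, the output $Q$ is an $\epsilon$-proxy for $P$ with $c_0=0$. In that event, for every family $\mathcal F$ of clusterings, an $\alpha$-approximate solution for $Q$ within $\mathcal F$ is a $(1+3\epsilon)\alpha$-approximate solution for $P$ within $\mathcal F$.*

If this $t$ is at least $d$, no reduction is needed and we take $Q=P$.

*Proof.* The first claim follows from Theorem 1 and $\mathrm{tail}(P)\le\mathrm{cost}(P,\pi)$. For the second, let $\pi$ be $\alpha$-approximate for $Q$ and let $\pi^*\in\mathcal F$ be optimal for $P$. Then

$$(1-\epsilon)\mathrm{cost}(P,\pi)\le\mathrm{cost}(Q,\pi)\le\alpha\,\mathrm{cost}(Q,\pi^*)\le\alpha(1+\epsilon)\mathrm{cost}(P,\pi^*),$$

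and $(1+\epsilon)/(1-\epsilon)\le1+3\epsilon$. □

The nodes can therefore run any distributed k-means algorithm, such as those of [2, 6], on $Q$. To recover centers in $\mathbf R^d$, each node then announces the number and the sum of its original points in each cluster. For constant $\delta$, the PCA round uses $O(k+\sqrt{k\log k}/\epsilon)$ vectors per node, compared with $\Theta(k/\epsilon^2)$ in [10]. Our optimality claims below concern the projected dimension, not the total communication.

## 5 Lower Bound

We prove the lower bound under a weaker requirement than Definition 1. Say that $Q$ *$\epsilon$-ranks* $P$ if, for all clusterings $\pi$ and $\pi'$,

$$\mathrm{cost}(Q,\pi')\le\mathrm{cost}(Q,\pi)\quad\Longrightarrow\quad\mathrm{cost}(P,\pi')\le(1+\epsilon)\,\mathrm{cost}(P,\pi).$$

This asks only that $Q$ can be trusted to choose between two candidates. For $\epsilon<1/4$, every $\epsilon$-proxy $3\epsilon$-ranks $P$, whatever its $c_0$.

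**Theorem 3.** *For every $k\ge2$ and $\epsilon\in(0,1)$, there is a data set $P$ such that every $Q\in\mathbf R^{N\times D}$, $D\ge1$, that $\epsilon$-ranks $P$ has*

$$D\ge c\,\min\Big\{\frac{\sqrt{k\log k}}{\epsilon},\ \frac1{\epsilon^2}\Big\}.$$

The data set consists of two copies of each of $\pm e_1,\dots,\pm e_m$, where the $e_i$ are the standard basis of $\mathbf R^m$. If $D$ is much smaller than $m$, then $Q$ cannot record the correlation between the two copies without creating false correlations between different indices. This is the principle that perturbed identity matrices have high rank [1]. We collect enough false correlations inside the clusters to outweigh the true ones, so that $Q$ prefers the wrong clustering. The proof is in Appendix C.

**Corollary 1.** *For all $k\ge2$ and $\epsilon\in(0,1/4)$,*

$$c\,\min\Big\{\frac{\sqrt{k\log k}}{\epsilon},\frac1{\epsilon^2}\Big\}\le D(k,\epsilon)\le C\min\Big\{\frac{\sqrt{k\log k}}{\epsilon},\frac{\log k}{\epsilon^2}\Big\}.$$

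*In particular, $D(k,\epsilon)=\Theta(\sqrt{k\log k}/\epsilon)$ whenever $\epsilon\le1/\sqrt{k\log k}$.*

*Proof.* The lower bound is Theorem 3 with $3\epsilon$ in place of $\epsilon$. If $\epsilon\le\sqrt{(\log k)/k}$, the first term in the upper bound is the smaller one and is at least $k$, so Theorem 2 applies. Otherwise we use [11, Theorem 1.3]: with constant probability, a Gaussian projection to $O(\log(k/\epsilon)/\epsilon^2)$ dimensions preserves the cost of all clusterings within $1\pm\epsilon$. In this range $\log(k/\epsilon)=O(\log k)$. □

For $\epsilon\ge k^{-0.49}$ the upper bound is tight by [9], as observed in [11]. Between $1/\sqrt{k\log k}$ and $k^{-0.49}$, the bounds of Corollary 1 differ by a factor $O(\log k)$, which we do not remove.

Finally, the earlier approaches cannot go below $k/\epsilon$. They either discard the residual or preserve the cost of all rank-$k$ projections, and each choice is an obstruction (Appendix D).

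**Proposition 1.** *Let $\epsilon\in(0,1/4)$. In the worst case, an $\epsilon$-proxy needs $\Omega(k/\epsilon)$ columns if either*

*(a) it has the form $Q=PX$, where $X$ has orthonormal columns; or*

*(b) Definition 1 must hold with every rank-$k$ orthogonal projection in place of $U_\pi U_\pi^T$.*

## References

[1] N. Alon. Perturbed identity matrices have high rank: Proof and applications. *Combinatorics, Probability and Computing*, 2009.

[2] M.-F. Balcan, S. Ehrlich, and Y. Liang. Distributed k-means and k-median clustering on general communication topologies. In *Advances in Neural Information Processing Systems*, 2013.

[3] M.-F. Balcan, V. Kanchanapally, Y. Liang, and D. P. Woodruff. Improved distributed principal component analysis. In *Advances in Neural Information Processing Systems*, 2014.

[4] J. Błasiok and C. E. Tsourakakis. ADAGIO: Fast data-aware near-isometric linear embeddings. In *Proceedings of the IEEE International Conference on Data Mining*, 2016.

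[5] M. B. Cohen, S. Elder, C. Musco, C. Musco, and M. Persu. Dimensionality reduction for k-means clustering and low rank approximation. In *Proceedings of the ACM Symposium on Theory of Computing*, 2015.

[6] V. Cohen-Addad, L. Wang, D. P. Woodruff, and S. Zhou. Distributed algorithms for Euclidean clustering. arXiv:2603.08615, 2026.

[7] D. Feldman, M. Schmidt, and C. Sohler. Turning big data into tiny data: Constant-size coresets for k-means, PCA and projective clustering. In *Proceedings of the ACM-SIAM Symposium on Discrete Algorithms*, 2013.

[8] N. Halko, P.-G. Martinsson, and J. A. Tropp. Finding structure with randomness: Probabilistic algorithms for constructing approximate matrix decompositions. *SIAM Review*, 2011.

[9] K. G. Larsen and J. Nelson. Optimality of the Johnson–Lindenstrauss lemma. In *Proceedings of the IEEE Symposium on Foundations of Computer Science*, 2017.

[10] Y. Liang, M.-F. Balcan, and V. Kanchanapally. Distributed PCA and k-means clustering. 2013.

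[11] K. Makarychev, Y. Makarychev, and I. Razenshteyn. Performance of Johnson–Lindenstrauss transform for k-means and k-medians clustering. In *Proceedings of the ACM Symposium on Theory of Computing*, 2019.

[12] R. A. Meyer, C. Musco, C. Musco, and D. P. Woodruff. Hutch++: Optimal stochastic trace estimation. In *Proceedings of the Symposium on Simplicity in Algorithms*, 2021.

[13] P. Shukla, G. R. Gupta, and K. Dutta. DiffRed: Dimensionality reduction guided by stable rank. In *Proceedings of the International Conference on Artificial Intelligence and Statistics*, 2024.

[14] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

## A Proof of Lemma 1

Since $t\ge 2k$, every matrix $M$ with $d$ columns satisfies

$$\lambda_{t+1}(M^TM)\le\frac{\mathrm{tail}(M)}{t-k}\le\frac{2\,\mathrm{tail}(M)}t.$$

Restricting a best rank-$k$ approximation of $P$ to the rows of each node shows that $\sum_i\mathrm{tail}(P_i)\le\mathrm{tail}(P)$. The matrix $\Delta=P^TP-S^{(t)}=\sum_i(P_i^TP_i-S_i^{(t)})$ is positive semidefinite. Therefore

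$$\|\Delta\|\le\sum_i\lambda_{t+1}(P_i^TP_i)\le\frac{2\,\mathrm{tail}(P)}t,\qquad \lambda_{t+1}(S^{(t)})\le\lambda_{t+1}(P^TP)\le\frac{2\,\mathrm{tail}(P)}t .$$

Now $R^TR=(I-EE^T)(S^{(t)}+\Delta)(I-EE^T)$, so $\|R\|^2\le\lambda_{t+1}(S^{(t)})+\|\Delta\|\le4\,\mathrm{tail}(P)/t$.

Also $RR^T\preceq PP^T$, so $\mathrm{tail}(R)\le\mathrm{tail}(P)$. Hence $\|R\|_F^2\le k\|R\|^2+\mathrm{tail}(R)\le3\,\mathrm{tail}(P)$. □

## B Proof of Theorem 1

Write $\|Z\|_{L_q}=(\mathbf E|Z|^q)^{1/q}$. We use three standard results. For the first two see [14], and for the third see [8, Proposition 10.1].

**Fact 1 (Sudakov–Fernique).** *If centered Gaussian processes on a finite set satisfy $\mathbf E(X_u-X_v)^2\le\mathbf E(X'_u-X'_v)^2$ for all $u,v$, then $\mathbf E\max_uX_u\le\mathbf E\max_uX'_u$.*

**Fact 2 (Gaussian concentration).** *If $F\ge0$ is an $L$-Lipschitz function of a standard Gaussian vector, then $\|F\|_{L_q}\le\mathbf EF+CL\sqrt q$ for all $q\ge1$.*

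**Fact 3 (Chevet–Gordon).** *For $G$ as in Algorithm 1, $\mathbf E\|RG\|\le\|R\|+\|R\|_F/\sqrt w$.*

Let $\mathcal U$ consist of the matrices $U_\pi$ together with the zero matrix. The next lemma is the only place where we use the special form of these matrices.

**Lemma 3.** *Let $B$ be an $N\times h$ matrix and $\Gamma$ an $h\times k$ standard Gaussian matrix. Then*

$$\mathbf E\max_{U\in\mathcal U}\langle\Gamma,B^TU\rangle\le\sqrt{6k\log k}\,\|B\|_F.$$

*Proof.* Let $a(j)$ be the index of the part of $\pi$ containing $j$. Since $\sum_j1/|\pi_{a(j)}|\le k$, the Cauchy–Schwarz inequality gives

$$\langle\Gamma,B^TU_\pi\rangle=\sum_{j=1}^N\frac{(B\Gamma)_{j,a(j)}}{\sqrt{|\pi_{a(j)}|}}\le\sqrt k\,\Big(\sum_{j=1}^N\max_{a\le k}\,(B\Gamma)_{ja}^2\Big)^{1/2}.$$

The right side is nonnegative and does not depend on $\pi$. The entries of row $j$ of $B\Gamma$ are centered Gaussians whose variance is the squared norm of row $j$ of $B$. For standard Gaussians $\gamma_1,\dots,\gamma_k$, Jensen's inequality gives

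$$\mathbf E\max_a\gamma_a^2\le4\log\big(k\,\mathbf Ee^{\gamma_1^2/4}\big)=4\log(\sqrt2k)\le6\log k.$$

Take expectations and use the concavity of the square root. □

*Proof of Lemma 2.* Put $q=\log(1/\delta)\in[1,w]$ and $A_\pi=R^T(I-U_\pi U_\pi^T)R$. The quantity to be bounded is

$$Z=\max_\pi|\langle A_\pi,GG^T-I\rangle|.$$

*Decoupling.* Let $G'$ be an independent copy of $G$. Then $G_1=(G+G')/\sqrt2$ and $G_2=(G-G')/\sqrt2$ are independent, each is distributed as $G$, and

$$GG^T-G'G'^T=G_1G_2^T+G_2G_1^T.$$

Since $\mathbf E\,G'G'^T=I$ and $A_\pi$ is symmetric, Jensen's inequality gives

$$\|Z\|_{L_q}\le2\|F\|_{L_q},\qquad\text{where } F=\max_\pi|\langle G_1,R^T(I-U_\pi U_\pi^T)Y\rangle|,\quad Y=RG_2. \tag{2}$$

*Comparison.* Condition on $G_2$. Define

$$W=\frac{\|Y\|\,\|R\|_F+\|R\|\,\|Y\|_F}{\sqrt w},\qquad X_U=\langle G_1,R^TUU^TY\rangle\quad(U\in\mathcal U).$$

Any $U,V\in\mathcal U$ have spectral norm at most $1$, and

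$$R^T(UU^T-VV^T)Y=R^T(U-V)\,U^TY+R^TV\,(U-V)^TY.$$

It follows that

$$\mathbf E(X_U-X_V)^2\le\frac2w\Big(\|Y\|^2\|R^T(U-V)\|_F^2+\|R\|^2\|Y^T(U-V)\|_F^2\Big)=\|B^T(U-V)\|_F^2,$$

where $B=\sqrt{2/w}\,\big[\,\|Y\|R,\ \|R\|Y\,\big]$. Note that $\|B\|_F\le\sqrt2\,W$. Fact 1 and Lemma 3 now give

$$\mathbf E\max_UX_U\le\sqrt{12k\log k}\;W.$$

The process is symmetric and $X_0=0$, so $\mathbf E\max_U|X_U|$ is at most twice this. Moreover, $F\le|\langle G_1,R^TY\rangle|+\max_U|X_U|$, and the first term has expectation at most $\|R^TY\|_F/\sqrt w\le W$. Hence $\mathbf E[F\mid G_2]\le C\sqrt{k\log k}\,W$.

*Moments.* Because $\|R^T(I-U_\pi U_\pi^T)Y\|_F\le\|R\|_F\|Y\|$, the function $F$ is $W$-Lipschitz in the standard Gaussian matrix $\sqrt w\,G_1$. By Fact 2,

$$\mathbf E[F^q\mid G_2]^{1/q}\le C\sqrt{k\log k+q}\;W. \tag{3}$$

It remains to average over $G_2$. Both $\|Y\|$ and $\|Y\|_F$ are $(\|R\|/\sqrt w)$-Lipschitz in $\sqrt w\,G_2$, and $\mathbf E\|Y\|_F^2=\|R\|_F^2$. Put $b=\|R\|+\|R\|_F/\sqrt w$. Since $q\le w$, Facts 2 and 3 bound the $L_q$ norm of $\|Y\|$ by $Cb$, and that of $\|Y\|_F$ by $C\|R\|_F$. Thus $\|W\|_{L_q}\le Cb\|R\|_F/\sqrt w$. With (2) and (3), this gives

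$$\|Z\|_{L_q}\le C\sqrt{\frac{k\log k+q}{w}}\;b\,\|R\|_F.$$

By Markov's inequality, $Z$ exceeds $e\|Z\|_{L_q}$ with probability at most $e^{-q}=\delta$. □

*Proof of Theorem 1.* By orthogonality,

$$\mathrm{cost}(P,\pi)=\mathrm{cost}(PE,\pi)+\mathrm{cost}(R,\pi),\qquad\mathrm{cost}(Q,\pi)=\mathrm{cost}(PE,\pi)+\mathrm{cost}(RG,\pi).$$

The matrix $R$ does not depend on $G$, so Lemma 2 bounds the difference. By Lemma 1 and $t\le w$,

$$\|R\|_F\Big(\|R\|+\frac{\|R\|_F}{\sqrt w}\Big)\le\frac{7\,\mathrm{tail}(P)}{\sqrt t},$$

which gives the theorem. □

## C Proof of Theorem 3

We begin with a lower tail estimate for sparse random sums. It is the source of the factor $\sqrt{\log k}$.

**Lemma 4.** *Let $p\in(0,1]$, and let $\ell$ be an integer with $1\le\ell\le1+\frac14\log(1/p)$. Let $\xi$ have independent coordinates, equal to $1$ and $-1$ with probability $p/2$ each and to $0$ otherwise. Then for every vector $h$,*

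$$\Pr\Big[\,|\langle\xi,h\rangle|\ge\sqrt{p\ell/8}\,\|h\|\,\Big]\ge p/128.$$

*Proof.* We may assume $\|h\|=1$. Any partial sum of $\sum_i\xi_ih_i$ is symmetric and independent of the other terms. So with probability at least $1/2$, adding it to the sum of those terms does not decrease the absolute value.

Suppose some $h_i^2>1/(2\ell)$. Then $|\langle\xi,h\rangle|\ge|h_i|$ with probability at least $p/2$. Since $\ell\le p^{-1/4}$, we have $1/(2\ell)\ge p\ell/8$, and the claim follows.

Otherwise, greedily form $\ell$ disjoint groups of coordinates, each with $\sum h_i^2\in[\frac1{2\ell},\frac1\ell]$. Let $Y_g$ be the sum of $\xi_ih_i$ over group $g$. Let $v_g^2\ge p/(2\ell)$ be its variance, and put $Z_g=Y_g/v_g$. Expanding the fourth power gives $\mathbf EZ_g^4\le3+1/p\le4/p$.

*Case 1: some $g$ has $\Pr[Z_g\ge x]<e^{-x}/8$ for all $x\in[\frac12,\ell]$.* Then

$$\mathbf E\min(|Z_g|,\ell)^2\le\frac14+\int_0^\infty2x\cdot\frac{e^{-x}}4\,dx=\frac34 .$$

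Hence $\mathbf E[Z_g^2\mathbf 1_{|Z_g|>\ell}]\ge1/4$, and Cauchy–Schwarz gives $\Pr[|Z_g|>\ell]\ge p/64$. So $|\langle\xi,h\rangle|\ge\ell v_g\ge\sqrt{p\ell/2}$ with probability at least $p/128$.

*Case 2: every $g$ has some $x_g\in[\frac12,\ell]$ with $\Pr[Z_g\ge x_g]\ge e^{-x_g}/8$.* Take the shortest initial segment of groups with $\sum x_g\ge\ell/2$. On it, $\sum x_g\le3\ell/2$. Consider the event that $Z_g\ge x_g$ throughout this segment and that the remaining terms have nonnegative sum. Its probability is at least

$$\tfrac12\,8^{-\ell}e^{-3\ell/2}\ge\tfrac12e^{-4\ell}\ge\frac p{2e^4}\ge\frac p{128}.$$

On this event, $\langle\xi,h\rangle\ge\frac\ell2\sqrt{p/(2\ell)}=\sqrt{p\ell/8}$. □

We now define the hard instance. Set

$$\kappa=\lfloor k/2\rfloor,\qquad p=\frac1{8\kappa},\qquad\ell=1+\Big\lfloor\frac14\log(8\kappa)\Big\rfloor,\qquad\theta=\frac12\sqrt{\frac{p\ell}8}=\frac1{16}\sqrt{\frac\ell\kappa}.$$

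For an integer $r\ge2^{19}\log(4096\kappa)$, put $s=2^{12}r$ and $m=8\kappa s$. Let $P$ have the $4m$ rows

$$x_i^\pm=\pm e_i,\qquad y_i^\pm=\pm e_i\qquad(1\le i\le m).$$

Every clustering of $P$ costs at most $4m$.

Fix a matrix $Q$ with $D\le m/16=\kappa s/2$ columns, and call its rows $\tilde x_i^\pm,\tilde y_i^\pm$. Put

$$\alpha_i=\tfrac12(\tilde x_i^+-\tilde x_i^-),\qquad\beta_j=\tfrac12(\tilde y_j^+-\tilde y_j^-),\qquad K_{ij}=\langle\alpha_i,\beta_j\rangle .$$

The matrix $K$ has rank at most $D$. Using a median $\rho\ge0$ of the numbers $|K_{ii}|$, split $\{1,\dots,m\}$ into sets $A$ and $B$ of size $4\kappa s$, with $|K_{ii}|\ge\rho$ on $A$ and $|K_{ii}|\le\rho$ on $B$. The next lemma finds the false correlations inside $A$.

**Lemma 5.** *There are pairwise disjoint sets $L_1,J_1,\dots,L_\kappa,J_\kappa\subseteq A$ with $|L_a|\le s$ and $|J_a|=r$, and signs $\sigma_i$ $(i\in L_a)$ and $\tau_j$ $(j\in J_a)$, such that for every $a$,*

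$$\sum_{i\in L_a,\ j\in J_a}\sigma_i\tau_jK_{ij}\le-r\theta\rho.$$

*Proof.* We build the pairs $(L_a,J_a)$ in turn. Each uses at most $2s$ indices, so the set $H\subseteq A$ of unused indices always has $2\kappa s\le|H|\le4\kappa s$. For $j\in H$, let $h_j\in\mathbf R^H$ be the column $(K_{ij})_{i\in H}$ with its $j$th entry replaced by zero.

Let $H_0=\{j\in H:\|h_j\|<\rho/2\}$. If $H_0$ is nonempty, then $\rho>0$, and the matrix $K'=(K_{ij}/K_{jj})_{i,j\in H_0}$ is defined and has rank at most $D$. By the Eckart–Young theorem,

$$|H_0|-D\le\|K'-I\|_F^2\le|H_0|/4 .$$

Thus $|H_0|\le4D/3\le\kappa s$, and so $|H\setminus H_0|\ge\kappa s$.

Draw $\xi\in\{0,\pm1\}^H$ as in Lemma 4. Its expected support size is at most $s/2$. By the Chernoff bound, the support size exceeds $s$ with probability at most $e^{-s/6}\le p/512$. Call $j\in H\setminus H_0$ *good* if

$$|\mathrm{supp}\,\xi|\le s,\qquad\xi_j=0,\qquad|\langle\xi,h_j\rangle|\ge\theta\rho .$$

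The last two events are independent. By Lemma 4, $j$ is therefore good with probability at least $\frac12\cdot\frac p{128}-\frac p{512}=\frac p{512}$. The expected number of good indices is at least $\kappa sp/512=r$.

Fix $\xi$ with at least $r$ good indices, and let $J_a$ consist of $r$ of them. Take $L_a=\mathrm{supp}\,\xi$ and $\sigma_i=\xi_i$. Choose each $\tau_j$ so that $\tau_j\langle\xi,h_j\rangle\le-\theta\rho$. □

We next add true correlations from $B$ and compare two clusterings.

**Lemma 6.** *If $D\le m/16$ and $Q$ $\epsilon$-ranks $P$, then $\epsilon m\ge2^{-34}\sqrt{\kappa\ell}$.*

*Proof.* Let

$$\mu=\Big\lfloor\frac{\kappa\theta r^2}{8s}\Big\rfloor=\big\lfloor2^{-19}r\sqrt{\kappa\ell}\big\rfloor\ge2^{-20}r\sqrt{\kappa\ell}.$$

Since $\ell\le\kappa$, we have $\mu\le\kappa s$. So we can choose disjoint sets $M_1,\dots,M_\kappa\subseteq B$ with $|M_a|\le s$ and $\sum_a|M_a|=\mu$.

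*A family of clusterings.* For any signs $\sigma$ on $\bigcup_a(L_a\cup M_a)$ and $\tau$ on $\bigcup_a(J_a\cup M_a)$, let $\pi(\sigma,\tau)$ have the $2\kappa\le k$ parts

$$\pi_a^\pm=\{x_i^{\pm\sigma_i}:i\in L_a\cup M_a\}\cup\{y_j^{\pm\tau_j}:j\in J_a\cup M_a\},$$

with all remaining rows added to $\pi_1^+$. The part sizes do not depend on the signs. They satisfy $r\le|\pi_a^-|\le4s$ and $|\pi_a^+|\ge|\pi_a^-|$. Hence

$$\omega_a:=\frac1{|\pi_a^+|}+\frac1{|\pi_a^-|}\in\Big[\frac1{4s},\frac2r\Big].$$

Put $u_a=\sum_{i\in L_a\cup M_a}\sigma_i\alpha_i$ and $v_a=\sum_{j\in J_a\cup M_a}\tau_j\beta_j$. The rows of $Q$ in $\pi_a^\pm$ sum to $z_a^\pm\pm(u_a+v_a)$, where $z_a^\pm$ does not depend on the signs. Writing $f_Q(\sigma,\tau)=\mathrm{cost}(Q,\pi(\sigma,\tau))$, we obtain from (1)

$$f_Q(\sigma,-\tau)-f_Q(\sigma,\tau)+f_Q(-\sigma,\tau)-f_Q(-\sigma,-\tau)=8\sum_a\omega_a\langle u_a,v_a\rangle. \tag{4}$$

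*Choice of signs.* On $L_a$ and $J_a$, use the signs from Lemma 5. For $i\in\bigcup_aM_a$, let $\sigma_i=\tau_i$ be a uniform random sign, independently for each $i$. Then

$$\mathbf E\langle u_a,v_a\rangle\le-r\theta\rho+\sum_{i\in M_a}K_{ii}\le-r\theta\rho+|M_a|\rho.$$

By the choice of $\mu$,

$$\mathbf E\sum_a\omega_a\langle u_a,v_a\rangle\le\rho\Big(-\frac{\kappa r\theta}{4s}+\frac{2\mu}r\Big)\le0 .$$

Fix signs for which (4) is nonpositive. After replacing $(\sigma,\tau)$ by $(-\sigma,-\tau)$ if necessary, we have

$$f_Q(\sigma,-\tau)\le f_Q(\sigma,\tau), \tag{5}$$

and still $\sigma_i=\tau_i$ on every $M_a$.

*The true costs.* Repeat the calculation with $P$ in place of $Q$. Now $\alpha_i=\beta_i=e_i$. Also $z_a^\pm=0$, because each pair of rows has midpoint zero and the remaining rows come in whole pairs. The sets $L_a,J_a,M_a$ are disjoint, so $\langle u_a,v_a\rangle=|M_a|$. Thus (1) gives

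$$f_P(\sigma,-\tau)-f_P(\sigma,\tau)=4\sum_a\omega_a|M_a|\ge\frac\mu s\ge2^{-32}\sqrt{\kappa\ell}.$$

Since $Q$ $\epsilon$-ranks $P$, (5) bounds the left side by $\epsilon f_P(\sigma,\tau)\le4\epsilon m$. □

*Proof of Theorem 3.* Write $\phi(k)=\sqrt{k\log k}$, so that $\sqrt{\kappa\ell}=\Theta(\phi(k))$. First suppose $\epsilon\le c_1/\phi(k)$, where $c_1$ is a sufficiently small absolute constant. Choose the largest integer $r$ with

$$m=2^{15}\kappa r<2^{-34}\sqrt{\kappa\ell}/\epsilon .$$

Then $r+1\ge c(\log k)/c_1$, so $r\ge2^{19}\log(4096\kappa)$ when $c_1$ is small enough. By Lemma 6, every $Q$ that $\epsilon$-ranks $P$ has $D>m/16\ge c\,\phi(k)/\epsilon$.

Next suppose $c_1/\phi(k)<\epsilon\le c_1/\phi(2)$. Let $k'$ be the largest integer with $\phi(k')\le c_1/\epsilon$. Then $2\le k'<k$, and $\phi(k')\ge c_1/(2\epsilon)$ because $\phi(k'+1)\le2\phi(k')$. A clustering with at most $k'$ parts also has at most $k$ parts. The first case, applied to $k'$, therefore gives $D\ge c/\epsilon^2$.

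Finally, if $\epsilon>c_1/\phi(2)$, the claim follows from $D\ge1$ when $c$ is small enough. □

## D Proof of Proposition 1

(a) Let $\kappa=\lfloor k/2\rfloor$, $s=\lfloor1/(4\epsilon)\rfloor$ and $m=\kappa s$. Let $P$ have the rows $x_i^\pm,y_i^\pm$ as in Appendix C. Partition $\{1,\dots,m\}$ into sets $M_1,\dots,M_\kappa$ of size $s$, and use the clusterings of Lemma 6 with $L_a=J_a=\emptyset$.

By (1), $f_P(\sigma,-\sigma)-f_P(\sigma,\sigma)=4\kappa$ for every $\sigma$. For $Q=PX$ and uniformly random $\sigma$, the corresponding difference has mean $4\|X\|_F^2/s=4\kappa D/m$. For an $\epsilon$-proxy, the two differences agree up to $8\epsilon m$. So $1-D/m\le2\epsilon s\le1/2$, and $D\ge m/2=\Omega(k/\epsilon)$.

(b) Let $m=\lceil k/(2\epsilon)\rceil-1$, and let $P$ be the $m\times m$ identity matrix followed by $m$ zero rows. Suppose $D\le m-k$. Then $\ker Q^T$ contains a $k$-dimensional subspace supported on the first $m$ coordinates, and another supported on the last $m$.

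The projections onto these two subspaces have the same cost on $Q$, while their costs on $P$ are $m-k$ and $m$. This forces $k\le2\epsilon m$, contrary to the choice of $m$. Hence $D\ge m-k+1\ge k/(4\epsilon)$. □
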